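# Fitted Rollout Evaluation: The Query Cost of Evaluating Hierarchical Policies in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical policy can be evaluated from unannotated transitions by computing a Bellman target for each of its options. This enumeration is infeasible when options are continuous, nested, or dependent on the history. We ask whether any estimator can avoid its cost. The setting is a linear MDP with $d$ known features, horizon $H$, known rewards, and data that cover the target's state–action marginals. The target is accessible through arbitrary adaptive queries, and cost is the number of trajectories plus queries, at constant accuracy and coverage.

For history-dependent targets and $d,H$ above an absolute constant, we prove that the minimax cost is $\binom{d+H}{d}^{\Theta(1)}$, although polynomially many trajectories suffice when queries are free. If $H\to\infty$ and $d/H\to\infty$, the cost is $\binom{d+H}{d}^{1/2+o(1)}$. For hierarchies of depth $L$ the cost is at most $(2dH)^{L+O(1)}$ for any option set, and it is $d^{\Theta(L)}$ when $L$ is large and $d\ge\max\{H,L^2\}$. In particular, ordinary option policies with a continuum of options can be evaluated in polynomial time in this setting. All upper bounds come from one estimator, Fitted Rollout Evaluation, which converts signed regression weights into a simulator.

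## 1 Introduction

Off-policy evaluation (OPE) predicts the return of a policy from data that another policy collected. Many targets carry memory: a planner commits to a subgoal, a skill invokes another skill, or a sequence model reads the whole episode. Deng and Hanna (2026) showed that option policies can be evaluated from primitive transitions alone. Their estimator, Intra-Option Fitted Q-Evaluation (IO-FQE), backs up every option on every transition, so its work is proportional to the number of options. They leave open how to go beyond a finite option library, as continuous skills, latent subgoals, and open-ended commands require.

With a simulator, memory costs almost nothing, because one simply runs the policy. The question is whether the assumptions behind value-based OPE can replace the simulator. Linear MDPs are the natural test. Every Bellman backup lies in a known $d$-dimensional space, and Markov policies are evaluated by least squares. Least squares does define a transition model on the logged states, but its weights can be negative. Such a model can be summed over but not sampled.

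In this paper, we determine the cost of this obstacle. It is exponential for deep hierarchies and history-dependent policies, and it can be bounded in terms of depth without reference to the number of options. There are three contributions.

- First, we prove an unconditional exponential lower bound on trajectories plus policy queries (Theorem 2.5). It holds even when the data come from the target's own flat version, with the same state–action marginals at all steps but one.
- Second, we introduce Fitted Rollout Evaluation (FRE), which reduces evaluation to a search for the configurations that the target visits. For history-dependent targets FRE matches the lower bound up to a constant in the exponent, and it attains the exact exponent when $d\gg H\gg1$ (Theorem 2.4).
- Third, for every fixed depth FRE runs in polynomial time, with no restriction on the option set or on the policy's functional form (Theorem 3.3).

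## 2 Problem Formulation

This section defines the model and states the main result and its lower bounds.

### 2.1 The Linear MDP and Offline Dataset

The MDP has horizon $H$, standard Borel spaces $\mathcal S$ and $\mathcal A$, a known initial state $s_1$, and unknown kernels $P_1,\dots,P_{H-1}$. We write $x=(s,a)$ and $P_hu(x)=\int u\,dP_h(\cdot\mid x)$. The rewards $r_h(x)\ge0$ are known and satisfy $\sum_h\sup r_h\le1$. The expected return of a policy $\Pi$ is $J(\Pi)$.

**Assumption 2.1 (Linear MDP; Jin et al., 2020).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that $P_hu$ is a linear function of $\phi$ for every $h$ and every bounded measurable $u$.

**Assumption 2.2 (Flat data and coverage).** The dataset consists of $n$ independent unannotated trajectories of an unknown behavior policy. Let $\nu_h$ be the law of $x_h$ in the data. Under the target, the law of $x_h$ is at most $C\nu_h$ for every $h$, where $C$ is known.

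The upper bounds use one transition from each trajectory, so they also hold for datasets of independent transitions.

### 2.2 The Cost of Evaluating Hierarchical Target Policies

Nested options are executed with a stack, as in Dietterich (2000).

**Definition 2.3 (Depth).** A policy of depth $L\le H$ keeps a stack $\sigma\in\mathcal O^L$, where $\mathcal O$ is any standard Borel space of options. The stack starts empty. On arriving in $s_h$, the policy does the following.

1. If $h>1$, it draws $l\in\{0,\dots,L\}$ from $\beta_h(\cdot\mid\sigma_{h-1},s_h)$ and keeps the first $l$ entries.
2. While the current stack $\tau$ has fewer than $L$ entries, it appends an option drawn from $\mu_h(\cdot\mid\tau,s_h)$. The result is $\sigma_h$.
3. It plays $a_h\sim\pi_h(\cdot\mid\sigma_h,s_h)$.

The pair $\xi_h=(\sigma_h,x_h)$ is the *configuration* at step $h$.

Depth $0$ gives Markov policies. Depth $1$ gives the option policies of Sutton et al. (1999), which IO-FQE evaluates. Depth $H$ includes every history-dependent policy, since entry $h$ can record $(s_h,a_h)$. Following Deng and Hanna, $\pi_M$ denotes the Markov policy obtained by emptying the stack at every step.

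A *query* names one of the kernels $\beta_h,\mu_h,\pi_h$ and any arguments, and returns an independent draw. Queries may be adaptive, and their arguments need not occur in the data. The lower bounds hold even if a query returns the entire distribution.

Let $\mathrm{Cost}(d,H,L)$ be the least budget $n+q$ of trajectories and queries that suffices to estimate $J(\Pi)$ within $1/4$, with probability at least $2/3$, on every instance of depth $L$ satisfying Assumptions 2.1 and 2.2 with $C=2$. The estimator may depend on all known quantities. A lower bound on this cost also bounds the running time of every estimator that accesses the target through queries.

**Theorem 2.4 (Cost of evaluation).** Let $N=\binom{d+H}{d}$. There are absolute constants $c_0,c_1,c_2>0$ such that:

1. If $\min\{d,H\}\ge c_0$, then $N^{c_1}\le\mathrm{Cost}(d,H,H)\le N^{c_2}$.
2. If $H\to\infty$ and $d/H\to\infty$, then $\mathrm{Cost}(d,H,H)=N^{1/2+o(1)}$.
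3. For every $L\le H$, $\mathrm{Cost}(d,H,L)\le(2dH)^{L+c_2}$. If $\min\{d,L\}\ge c_0$, then $\mathrm{Cost}(d,H,L)\ge\binom{d+L}{d}^{c_1}$.

Part 3 gives $d^{\Theta(L)}$ when $L\ge c_0$ and $d\ge\max\{H,L^2\}$. The lower bounds follow from two explicit families, one for large dimension and one for large depth.

**Theorem 2.5 (Lower bound).** Let $L\le H$, and let $g,K,m$ be integers.

- (a) Suppose $g\ge2$ is a power of two, $3\le K\le\min\{L,H-1\}$, and $d\ge18Kg^2\log_2g+2$. Then $\mathrm{Cost}(d,H,L)\ge g^{K-2}/16$.
- (b) Suppose $g\ge16$, $m\ge80$, $128g^5m\le\min\{L,H-1\}$, and $d\ge8m+2$. Then $\mathrm{Cost}(d,H,L)\ge g^{m/8}/16$.

In the hard instances the behavior policy is $\pi_M$, and its state–action marginals equal those of $\Pi$ at all steps but one. Moreover $|J(\Pi)-J(\pi_M)|\ge3/8$, and the bounds apply already to finding the sign of this difference.

The proof is in Appendix B.1. Deng and Hanna call $|J(\Pi)-J(\pi_M)|$ the option commitment gap. By Theorem 2.5, it can be exponentially costly just to decide whether commitment helps.

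The hard target commits to two actions, plays them alternately, and reveals a hidden bit only if the observed states are consistent with that commitment. The data contain no committed episode. An episode stitched from logged states passes the check with exponentially small probability, and all other queries are uninformative.

## 3 Fitted Rollout Evaluation

One could sample paths according to the absolute regression weights and correct for their signs. The resulting variance bound is the square of the product of the weights' $\ell_1$ norms, which doubles the optimal exponent. FRE pays this product only once. It uses the sampled paths to find errors in a nonnegative model, and it repairs that model polynomially many times.

### 3.1 Signed Weights from Primitive Transitions

A *batch* at step $h$ consists of $n_0$ independent transitions $(x_i,s_i')$ from that step. For an integer $k\ge1$, set
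$$D_k=\binom{d+k-1}{k},\qquad \kappa_k=\big((1+1/H)D_k\big)^{1/(2k)}\le\sqrt{2d}.$$

**Lemma 3.1 (One batch).** From the pairs $x_1,\dots,x_{n_0}$ alone, one can construct a set $\Omega\subseteq\mathcal S\times\mathcal A$ and coefficients $\alpha_i(x)$, zero outside $\Omega$, such that for all $x$,
$$\sum_i\alpha_i(x)P_h(\cdot\mid x_i)=\mathbf 1_\Omega(x)P_h(\cdot\mid x),\qquad\sum_i|\alpha_i(x)|\le\kappa_k.\tag{1}$$
For any $\zeta_0>0$, a batch size $n_0=\mathrm{poly}(D_k,1/\zeta_0)$ gives $\mathbb E\,\nu_h(\Omega^c)\le\zeta_0$.

For $k=1$ the construction takes polynomial time, and $\alpha_i(x)=\lambda_i\langle f(x),f(x_i)\rangle$ for a probability vector $\lambda$ and a map $f$ into $\mathbb R^d$ with $\|f(x)\|\le\sqrt{2d}$.

### 3.2 Fitting a Simulator by Search

FRE fits kernels $\hat P_{H-1},\dots,\hat P_1$ in that order. At step $h$ it draws $R$ fresh batches with $k=1$. From batch $j$ it samples one index $i\sim\lambda$ and keeps an *atom*, consisting of the map $f_j$, the selected next state $s_j'$, and the vector $\psi_j^0=f_j(x_i)$. The signed weight $v_j(x)=\langle f_j(x),\psi_j^0\rangle$ satisfies $|v_j(x)|\le2d$. By (1),
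$$\mathbb E\big[v_j(x)u(s_j')\mid\text{pairs of batch }j\big]=\mathbf 1_{\Omega_j}(x)P_hu(x).\tag{2}$$

FRE replaces $\psi^0$ by a free parameter $\psi=(\psi_1,\dots,\psi_R)$ with $\|\psi_j\|\le\sqrt{2d}$. Put $w_j(x)=\langle f_j(x),\psi_j\rangle$. The kernel $\hat P_h^\psi(\cdot\mid x)$ chooses $s_j'$ with probability proportional to $w_j(x)_+$, and uniformly if all these positive parts vanish. Writing $\operatorname{avg}$ for the average over $j$, define for $y\in[0,1]^R$
$$\ell(\psi;x,y)=\operatorname{avg}w_j(x)_-+\big|\operatorname{avg}(w_j(x)-v_j(x))\big|+\big|\operatorname{avg}(w_j(x)-v_j(x))y_j\big|,\tag{3}$$
where $w_-=\max\{-w,0\}$. This convex loss asks for nonnegative weights that agree with regression on constants and on the targets $y$.

For a configuration $\xi=(\sigma,x)$, let $U_\xi(s')\in[0,1]$ be the expected reward from step $h+1$ on, when $\Pi$ arrives in $s'$ with stack $\sigma$ and the kernels already fitted are used. The target $y_j$ is the return of one such rollout from $s_j'$.

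In each round FRE lists candidate configurations. It takes a subgradient step if some candidate has large loss, and otherwise it stops (Appendix A). The list need not resemble the target's distribution. It only has to meet any fixed set that the target visits with noticeable probability. There are two ways to produce it.

### 3.3 FRE via Path Search

Fix $k\ge1$, and draw $R'$ fresh batches at each step $t<h$. With $j$ indexing batches, define the sub-probability kernel
$$Q_t(\cdot\mid x)=\frac1{R'\kappa_k}\sum_{j,i}|\alpha_{j,i}(x)|\,\delta_{s'_{j,i}}.$$
One *trial* runs $\Pi$ to step $h$ with these kernels and lists the final configuration. Missing mass aborts the trial. For this variant set $\Lambda=\kappa_k^H\le2D_k^{H/(2k)}$.

### 3.4 FRE via Stack Search

A stack of depth $L$ was created at no more than $L$ steps, so the other steps can be skipped. Draw the batches with $k=1$, and let
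$$\bar Q_1=\delta_{s_1},\qquad\bar Q_{t+1}=\frac1{R'}\sum_{j,i}\lambda_{j,i}\,\delta_{s'_{j,i}},$$
where the sum uses the batches of step $t$. One trial has three parts.

1. Draw creation times $1\le t_1\le\dots\le t_L\le h$ uniformly among such sequences.
2. Draw $s_t\sim\bar Q_t$ independently for each $t$ in the set $\{t_1,\dots,t_L,h\}$.
3. Draw $o^l\sim\mu_{t_l}(\cdot\mid o^1,\dots,o^{l-1},s_{t_l})$ for $l=1,\dots,L$, then draw $a_h$ from $\pi_h$, and list the configuration.

For this variant set $\Lambda=2d(2dH)^L$.

**Lemma 3.2 (Search).** Let $\delta,\zeta\in(0,1/2)$. Either variant uses $\mathrm{poly}(D_k,H,C,1/\delta)\log(1/\zeta)$ transitions and $O(\Lambda\delta^{-1}\log(1/\zeta))$ trials to produce a list with the following property. For each fixed measurable set $E$ with $\Pr_\Pi(\xi_h\in E)\ge\delta$, the list meets $E$ with probability at least $1-\zeta$.

**Theorem 3.3 (Guarantee for FRE).** Under Assumptions 2.1 and 2.2, for every $\varepsilon\in(0,1)$ and every policy of depth $L\le H$, FRE estimates $J(\Pi)$ within $\varepsilon$ with probability at least $0.9$. It uses the following resources.

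| Variant | Trajectories | Queries |
|---|---|---|
| Path search, any $k\ge1$ | $\mathrm{poly}(D_k,H,C,1/\varepsilon)$ | $D_k^{H/(2k)}\,\mathrm{poly}(d,H,1/\varepsilon)$ |
| Stack search | $\mathrm{poly}(d,H,C,1/\varepsilon)$ | $(2dH)^L\,\mathrm{poly}(d,H,1/\varepsilon)$ |

The polynomials are absolute. For $k=1$, the running time in real arithmetic, with unit-cost queries and feature evaluations, is at most $\Lambda\,\mathrm{poly}(d,H,C,1/\varepsilon)$.

**Summary of the tradeoff.** Path search with $k=1$ evaluates every history-dependent policy from polynomially many trajectories, with $d^{H/2}\,\mathrm{poly}$ queries. For fixed $H$ and large $d$, Theorem 2.5(a) shows that this exponent is optimal up to an additive absolute constant. Larger $k$ exchanges queries for data, which matters when $H$ grows with $d$. Stack search is polynomial at every fixed depth. At depth one it removes the finite-library restriction of IO-FQE in linear MDPs.

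## 4 Two Variants of the Lower Bound

The instances of Theorem 2.5 have many actions, and their targets are available only through queries. Hardness survives the removal of either feature, under a different data assumption in each case. The proofs are in Appendix B.6.

**Proposition 4.1 (Two actions).** Assume the conditions of Theorem 2.5(a) and $H\ge K+2$. Suppose the data are $n$ independent transitions rather than trajectories. There are instances with two actions, uniform logging, and $C=2$ on which accuracy $1/4$ with probability $2/3$ requires $n+q\ge(g/2)^{\lfloor K/2\rfloor}/16$.

**Proposition 4.2 (Explicit policy code).** Assume that learning parity with noise rate $1/4$ has no polynomial-time algorithm. Then there are linear MDPs with $d=4$ and an explicit polynomial-time history-dependent target for which $O(H)$ trajectories suffice statistically, but no $\mathrm{poly}(H)$-time estimator attains accuracy $1/4$ with probability $2/3$. These instances satisfy feature coverage, $\mathbb E_{\nu_h}[\phi\phi^\top]\succeq cI$ for an absolute $c>0$, but not the density bound of Assumption 2.2.

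## 5 Related Work

The results touch three areas: evaluation of policies with memory, linear OPE, and the construction of simulators.

The closest lower bound is that of Zhang and Jiang (2025). They prove exponential hardness for history-dependent targets when the estimator may query the target only on logged histories. As they note, their instance becomes trivial once synthetic histories are allowed. Theorem 2.5 allows all such queries. Jajoo (2026) and Luo et al. (2026) prove exponential sample bounds in POMDPs with history-dependent logging, whereas here the state is observed and polynomially many samples suffice. The distinction between testing one sample and testing a tuple also underlies the statistical-query separations of Feldman and Ghazi (2017). Hiding latent types behind random state names is a familiar device in offline lower bounds (Foster et al., 2022). Proposition 4.2 applies the standard contrast between noiseless and noisy parity (see Blum et al., 2003).

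For Markov targets, linear OPE has sharp statistical analyses (Duan et al., 2020; Amortila et al., 2026), and polynomial guarantees extend beyond linear MDPs (Zhao and Qin, 2026). Li and Jiang (2026) express linear FQE through possibly signed weights on data points. These works do not consider the query cost of a target with memory.

Fonteneau et al. (2010) stitch logged transitions under Lipschitz assumptions. Zanette et al. (2019) study error amplification by the $\ell_1$ norm of extrapolation weights. Lemma 3.1 combines optimal design (Kiefer and Wolfowitz, 1960) with the tensor-power argument of Barvinok (2014). The fitting step borrows the iterative viewpoint of dense model theorems (Reingold et al., 2008) and the objective of value-aware model learning (Farahmand et al., 2017). Using hitting sets for two-sided estimation goes back to Andreev et al. (1998). What is new here is the reduction from offline evaluation to search, at a cost linear in $\Lambda$, together with the matching lower bound.

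## 6 Conclusion

In linear MDPs, coverage makes policies with memory statistically tractable, but it does not make them tractable to query. Shallow hierarchies can be evaluated in polynomial time for any option set. History-dependent policies cost $\binom{d+H}{d}^{\Theta(1)}$ in the worst case.

The results assume a finite horizon, known rewards, and exact linearity, and the absolute constants are far from optimized. Three questions remain open. The first is the exact exponent when $H$ is comparable to or larger than $d$. The second concerns fixed depth and horizon, where the exponent of $d$ lies between $L/2-O(1)$ and $L+O(1)$. The third is whether a standard cryptographic assumption implies hardness for explicit policy code under Assumption 2.2.

## References

- Amortila, Huang, Krishnamurthy, Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
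- Andreev, Clementi, Rolim (1998). A new general derandomization method. *J. ACM* 45.
- Barvinok (2014). Thrifty approximations of convex bodies by polytopes. *IMRN*.
- Blum, Kalai, Wasserman (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM* 50.
- Blumer, Ehrenfeucht, Haussler, Warmuth (1989). Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36.
- Deng, Hanna (2026). Intra-option fitted Q-evaluation: Evaluating hierarchical policies from non-hierarchical data. arXiv:2611.10543.
- Dietterich (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *JAIR* 13.
- Duan, Jia, Wang (2020). Minimax-optimal off-policy evaluation with linear function approximation. *ICML*.
- Farahmand, Barreto, Nikovski (2017). Value-aware loss function for model-based reinforcement learning. *AISTATS*.
- Feldman, Ghazi (2017). On the power of learning from $k$-wise queries. *ITCS*.
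- Fonteneau, Murphy, Wehenkel, Ernst (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS*.
- Foster, Krishnamurthy, Simchi-Levi, Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.
- Jajoo (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Khachiyan (1996). Rounding of polytopes in the real number model of computation. *Math. Oper. Res.* 21.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems. *Canad. J. Math.* 12.
- Li, Jiang (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
- Luo et al. (2026). Revealing after overwriting: An exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.
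- Reingold, Trevisan, Tulsiani, Vadhan (2008). Dense subsets of pseudorandom sets. *FOCS*.
- Sutton, Precup, Singh (1999). Between MDPs and semi-MDPs. *Artif. Intell.* 112.
- Zanette, Lazaric, Kochenderfer, Brunskill (2019). Limiting extrapolation in linear approximate value iteration. *NeurIPS*.
- Zhang, Jiang (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *ICLR*.
- Zhao, Qin (2026). Safe to switch: Target-covered off-policy evaluation via policy replacement. arXiv:2612.28655.

## Appendix A. Algorithm Description

**Algorithm 1 (FRE).** Set $\delta=\varepsilon/(16H)$, $B=\lfloor36d^2/\delta^2\rfloor$, and $\zeta=1/(100H(B+1))$. Give the parameters the inner product $\operatorname{avg}\langle\psi_j,\psi_j'\rangle$. All batches use disjoint trajectories, allocated in advance.

1. For $h=H-1,\dots,1$:
   - Draw $R$ atoms and set $\psi=0$.
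   - Repeat for at most $B+1$ rounds:
     - Produce a list by Lemma 3.2 with parameters $(\delta,\zeta)$, using fresh data.
     - For each listed $(\sigma,x)$ and each $j$, obtain $y_j$ from an independent rollout that starts in $s_j'$ with stack $\sigma$.
     - If every candidate has $\ell(\psi;x,y)<2\delta$, leave the loop.
     - Otherwise take a subgradient step of size $\delta/(18d)$ on one candidate with loss at least $2\delta$. Project each $\psi_j$ onto the ball of radius $\sqrt{2d}$.
   - Set $\hat P_h=\hat P_h^\psi$.
2. Return the mean return of $O(\varepsilon^{-2})$ rollouts of $\Pi$ in $\hat P$.

## Appendix B. Theoretical Analysis

Section B.1 proves the lower bound. Sections B.2–B.4 analyze FRE, Section B.5 combines the two sides, and Section B.6 treats the variants.

### B.1 Proof of Theorem 2.5

A *$(K,\eta)$-test* consists of a finite set $\mathcal W$ of words with $|\mathcal W|\ge(K/\eta)^2$, distributions $(p_a)_{a\in\mathcal W}$ on a finite set $\mathcal Z$, and a rule that accepts or rejects tuples $(a_1,\dots,a_K;z_1,\dots,z_K)$. For any words $a_i,a_i'$ and independent $z_i\sim p_{a_i'}$, the acceptance probability must be

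- at least $3/4$ if $a_i'=a_i$ for all $i$;
- at most $\eta$ if $a_i'=a_i$ for at most two indices $i$.

Steps 1–3 show that a test with $3\le K\le\min\{L,H-1\}$ and $|\mathcal Z|\le d-2$ forces a cost of at least $1/(16\eta)$. Steps 4 and 5 construct the tests.

**Step 1: The instance.** Let $M$ be a large integer. For $h\in[H]$ and $u\in[M]$, draw independent uniformly random injections $\omega_{h,u}:\mathcal Z\to[M]$. Draw an independent uniform bit $b$.

The states are $s_1=\bot$ and the triples in $[H]\times[M]^2$. The actions are the words and two further symbols $0,1$. Playing a word $a$ at step $h$ draws $z\sim p_a$ and a uniform $u\in[M]$, and leads to $(h,u,\omega_{h,u}(z))$. Actions $0$ and $1$ lead to $\bot$. The only reward is $1$, for action $1$ at step $K+1$.

The features of $a$, $0$, and $1$ are $(p_a,0,0)$, $(0,1,0)$, and $(0,0,1)$, padded with zeros. Transitions and rewards are linear in these features, which do not depend on $(\omega,b)$.

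The target fills the first stack position with a uniform pair of words. It fills any other position with the current state. At steps $h=2,\dots,K$ it keeps the first $h-1$ entries, and later it keeps all entries. Thus entries $2,\dots,K$ come to hold $s_2,\dots,s_K$. At steps $1,\dots,K$ it plays its two words alternately, giving actions $a_1,\dots,a_K$.

At step $K+1$ the target tries to decode $s_2,\dots,s_{K+1}$. The state $s_{i+1}$ *decodes* to $z_i$ if it has the form $(i,u,\omega_{i,u}(z_i))$. If all $K$ states decode and the test accepts, the target plays $b$. Otherwise it plays a fair bit. Afterwards, and on malformed stacks, it follows a fixed rule. Only $\pi_{K+1}$ depends on $(\omega,b)$.

**Step 2: Coverage and values.** The policy $\pi_M$ plays independent uniform words at steps $1,\dots,K$. At step $K+1$, all $K$ inspected states equal the current state. They cannot all decode, so $\pi_M$ plays a fair bit. Hence $J(\pi_M)=1/2$, and the data are independent of $b$.

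Under both policies, $a_{h-1}$ and $a_h$ are independent and uniform for $2\le h\le K$. The state $s_h$ is generated from $a_{h-1}$ alone. The laws of $x_h$ therefore agree except at step $K+1$, where the state laws agree and the action ratio is at most $2$. Finally, $J(\Pi)\ge7/8$ if $b=1$, and $J(\Pi)\le1/8$ if $b=0$. An estimate within $1/4$ determines $b$.

**Step 3: Queries do not reveal $b$.** Suppose $n+q\le1/(16\eta)$. Call the data *regular* if the $nK$ words logged at steps $1,\dots,K$ are distinct and no index $(h,u)$ is logged twice. For large $M$, the data are irregular with probability at most
$$\frac{(nK)^2}{2|\mathcal W|}+\frac{Hn^2}{M}\le\frac1{256}.$$

Condition on regular data. The injections remain independent. A logged state $(h,u,y)$ produced by the word $a'$ decodes to a label with law $p_{a'}$, because $\omega_{h,u}(z)$ is uniform for every $z$. Given that label, the rest of the injection is uniform. Thus any unlogged state decodes with probability at most $|\mathcal Z|/M$, which is at most $\eta$ for large $M$.

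Run the estimator against a *null* oracle, in which the check always fails. Its queries depend only on the data and on randomness independent of $(\omega,b)$. Consider one well-formed query to $\pi_{K+1}$.

If it contains an unlogged state, it passes the true check with probability at most $\eta$. Otherwise it can pass only if its states were produced at steps $1,\dots,K$ respectively. The logged words $a_1',\dots,a_K'$ that produced them are distinct, while the query alternates two words. So $a_i'=a_i$ for at most two indices. The labels are independent, and again the query passes with probability at most $\eta$.

Therefore the probability that some query of the null run passes is at most $q\eta+1/256<1/8$. If none passes, the true runs for $b=0$ and $b=1$, coupled with the same randomness, both equal the null run. The estimator thus finds $b$ with probability at most $1/2+1/16<2/3$.

The same argument applies if queries are visible histories, since the first two actions identify the pair of words.

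**Step 4: The test for part (a).** Put $m=3K\log_2g$, and consider words of length $gm$ over an alphabet of size $6g$. The fraction of words that agree with a given word in at least $m$ positions is at most
$$\binom{gm}{m}(6g)^{-m}\le(e/6)^m\le2^{-m}.$$
Greedy selection gives at least $2^m=g^{3K}$ words, any two of which agree in fewer than $m$ positions.

Let $\mathcal Z=[gm]\times[6g]$, so that $|\mathcal Z|=18Kg^2\log_2g$. Let $p_a$ be uniform on the graph $\{(j,a(j))\}_j$. Accept if each $z_i$ lies in the graph of $a_i$. An index with $a_i'=a_i$ always passes, and any other index passes with probability at most $1/g$. We may take $\eta=g^{-(K-2)}$, since $(K/\eta)^2\le g^{3K}$.

**Step 5: The test for part (b).** Consider words of length $2m$ over $\{1/g,2/g,\dots,1\}$. The same counting gives at least $(g/4)^m\ge g^{m/2}$ words, any two of which agree in fewer than $m$ positions.

Let $\mathcal Z=[2m]\times\{0,1\}^2$. Under $p_a$, the label $z=(j,y,y')$ has $j$ uniform, and $y,y'$ are independent Bernoulli variables of mean $a(j)$. The score
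$$F(a,z)=(y-a(j))(y'-a(j))\in[-1,1]$$
has mean $\frac1{2m}\sum_j(a'(j)-a(j))^2$ under $p_{a'}$. This mean is $0$ if $a'=a$, and at least $1/(2g^2)$ otherwise.

Let $K=128g^5m$, and accept if $\sum_iF(a_i,z_i)\le K/(8g^2)$. In the two cases of the definition, the sum has mean $0$ and mean at least $(K-2)/(2g^2)\ge K/(4g^2)$, respectively. By Hoeffding's inequality, both error probabilities are at most $\exp(-K/(128g^4))=e^{-gm}$.

Take $\eta=g^{-m/8}\ge e^{-gm}$. For $m\ge80$ we have $g^{m/8}\ge g^5\,16^{m/8-5}\ge K$. Hence $(K/\eta)^2\le g^{m/2}$, as required. ∎

### B.2 Proof of Lemma 3.1

We use two published facts.

- **Optimal design** (Kiefer and Wolfowitz, 1960; Khachiyan, 1996). Given $\Phi_1,\dots,\Phi_{n_0}\in\mathbb R^D$, one can compute in $\mathrm{poly}(n_0,D,H)$ arithmetic operations a probability vector $\lambda$ such that $\Sigma=\sum_i\lambda_i\Phi_i\Phi_i^\top$ satisfies $\Phi_i\Phi_i^\top\preceq(1+1/H)D\,\Sigma$ for all $i$.
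- **Generalization** (Blumer et al., 1989). For a class of VC dimension $V$ and an i.i.d. sample of size $O(V\zeta_0^{-1}\log(2/\zeta_0))$, with probability at least $1-\zeta_0/2$ every set in the class that contains the sample has measure at least $1-\zeta_0/2$.

Apply the first fact to the vectors $\Phi(x_i)$, where $\Phi(x)=\phi(x)^{\otimes k}$ lies in the $D_k$-dimensional space of symmetric tensors. Define
$$\Omega=\{x:\Phi(x)\Phi(x)^\top\preceq\kappa_k^{2k}\,\Sigma\}.$$
This set contains every $x_i$. On any finite collection of points, membership is unchanged when $\Sigma$ is replaced by $\Sigma+tI$ for small $t>0$. Membership is then a linear inequality in $\Phi\Phi^\top$. Such sets therefore have VC dimension $O(D_k^2)$, and the second fact gives $\mathbb E\,\nu_h(\Omega^c)\le\zeta_0$.

For $x\in\Omega$ and $\theta\in\mathbb R^d$, test the matrix inequality on $\theta^{\otimes k}$:
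$$\langle\theta,\phi(x)\rangle^{2k}\le\kappa_k^{2k}\sum_i\lambda_i\langle\theta,\phi(x_i)\rangle^{2k}\le\kappa_k^{2k}\max_i\langle\theta,\phi(x_i)\rangle^{2k}.$$
By separation, $\phi(x)\in\kappa_k\operatorname{conv}\{\pm\phi(x_i)\}$. So $\phi(x)=\sum_i\alpha_i(x)\phi(x_i)$ with $\sum_i|\alpha_i(x)|\le\kappa_k$. For $k>1$, choose the admissible vector of least Euclidean norm. Assumption 2.1 then gives (1).

For $k=1$, put $f(x)=\mathbf 1_\Omega(x)A\phi(x)$, where $A^\top A=\Sigma^\dagger$, and put $\alpha_i(x)=\lambda_i\langle f(x),f(x_i)\rangle$. For $x\in\Omega$,
$$\sum_i\alpha_i(x)\phi(x_i)=\Sigma\Sigma^\dagger\phi(x)=\phi(x),\qquad\sum_i\lambda_i\langle f(x),f(x_i)\rangle^2=\|f(x)\|^2\le\kappa_1^2.$$
Cauchy–Schwarz gives the $\ell_1$ bound. ∎

Below, $e_h(x)=\Pr(x\notin\Omega)$ for a random batch at step $h$. Assumption 2.2 is used only through the inequality
$$\mathbb E_\Pi\,e_h(x_h)\le C\zeta_0.\tag{4}$$

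### B.3 Proof of Lemma 3.2

Write $\kappa=\kappa_k$.

**Step 1: A comparison kernel.** By (1), the measure $\mathbf 1_{\Omega_j}(x)P_t(\cdot\mid x)$ is at most $\sum_i|\alpha_{j,i}(x)|P_t(\cdot\mid x_{j,i})$. Let $\rho_j(x,\cdot)\in[0,1]$ be a jointly measurable density of the former with respect to the latter. For the analysis only, define
$$G_t(\cdot\mid x)=\frac1{R'}\sum_{j,i}|\alpha_{j,i}(x)|\,\rho_j(x,s'_{j,i})\,\delta_{s'_{j,i}},\qquad\bar G_t(\cdot\mid x)=\frac{G_t(\cdot\mid x)}{\max\{1,G_t1(x)\}}.$$

Fix $x$ and a function $u$ with values in $[0,1]$. Then $G_tu(x)$ is an average of $R'$ independent variables in $[0,\kappa]$, each with mean $(1-e_t(x))P_tu(x)$. Also $|\bar G_tu(x)-G_tu(x)|\le|G_t1(x)-1|$. Hence
$$\mathbb E\,|\bar G_tu(x)-P_tu(x)|\le2\kappa/\sqrt{R'}+2e_t(x).\tag{5}$$

**Step 2: The comparison process visits $E$.** Let $Z$ be the probability, given the batches, that $\xi_h\in E$ when $\Pi$ runs with the kernels $\bar G_t$. Replacing one kernel at a time gives
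$$Z-\Pr\nolimits_\Pi(\xi_h\in E)=\sum_{t<h}\mathbb E_\Pi\big[(\bar G_t-P_t)u_{t,\xi_t}(x_t)\big].$$
Here $u_{t,\xi}(s')$ is the probability of ending in $E$ after arriving in $s'$, under the later kernels $\bar G$. This function is independent of the batches at step $t$. By (4) and (5),
$$\mathbb E\,\big|Z-\Pr\nolimits_\Pi(\xi_h\in E)\big|\le2H\big(\kappa/\sqrt{R'}+C\zeta_0\big)\le\delta/4$$
for $R'=\lceil(16H\kappa/\delta)^2\rceil$ and $\zeta_0=\delta/(16HC)$. By Markov's inequality, $Z\ge\delta/2$ with probability at least $1/2$.

**Step 3: One trial hits $E$ with probability at least $Z/\Lambda$.** For path search this follows from $\bar G_t\le\kappa Q_t$.

For stack search, $|\alpha_{j,i}(x)|\le2d\lambda_{j,i}$, so $\bar G_t(\cdot\mid x)\le2d\,\bar Q_{t+1}$ for every $x$. Fix $t_1\le\dots\le t_L$, and restrict the comparison process to the event that the entries of $\sigma_h$ were created at these times. Consider in chronological order the states at times $t_1,\dots,t_L,h$, the entry drawn in position $l$ at time $t_l$ for each $l$, and the action $a_h$.

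Given the entire past, each of these at most $L+1$ states has law at most $2d$ times its law in the trial. On the chosen event, entry $l$ is drawn while the selected entries $1,\dots,l-1$ are in place. It is therefore drawn from the same kernel as in the trial, and so is $a_h$.

Now integrate backwards in time. At each selected variable, apply the corresponding bound and then drop the requirement that the earlier entries be in place. This can only increase the integral, and the remaining integrand depends only on earlier selected variables. The other variables integrate to at most one.

The chosen times thus contribute to $Z$ at most $(2d)^{L+1}$ times the trial's hitting probability given those times. There are at most $H^L$ choices of times, which proves the claim.

**Step 4: Amplification.** With one set of batches, $\lceil2\Lambda/\delta\rceil$ trials hit $E$ with probability at least $\frac12(1-e^{-1})>\frac14$. Repeat $\lceil4\ln(1/\zeta)\rceil$ times with fresh batches. ∎

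### B.4 Proof of Theorem 3.3

Let $T$ bound the length of one list. Build the atoms with $\zeta_0=\delta/(400C)$, and take $R=\lceil c\,d^2\delta^{-2}\log(HBT)\rceil$ for a large absolute constant $c$. Since $\log\Lambda=O(H\log(2dH))$, the number $R$ is polynomial in $d,H,1/\varepsilon$.

Fix $h$ and condition on the later fitted kernels. For the analysis, generate the lists and rollouts of all $B+1$ rounds in advance. The lists are independent of the atoms of step $h$.

**Step 1: A parameter with small loss.** Define
$$\psi_j^*=\mathbb E\big[\psi_j^0\mid\text{pairs of batch }j,\ s_j'\big],$$
where the conditioning does not include the selected index. Then $\|\psi_j^*\|\le\sqrt{2d}$. The associated weight $w_j^*(x)$ is the same conditional expectation of $v_j(x)$. The right side of (2) is nonnegative for every $u\ge0$. Hence, for each fixed $x$, $w_j^*(x)\ge0$ almost surely.

For a listed configuration, $y_j$ depends on its atom only through $s_j'$. So $w_j^*(x)-v_j(x)$ and $(w_j^*(x)-v_j(x))y_j$ both have mean zero. They are independent across $j$ and bounded by $4d$ in absolute value. By Hoeffding's inequality, each of their averages exceeds $\delta/2$ in absolute value with probability at most $2\exp(-R\delta^2/(128d^2))$.

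The current $\psi$ is determined before a round's rollouts are used. The same bound therefore applies to $\operatorname{avg}(w_j(x)-v_j(x))(y_j-U_\xi(s_j'))$. Write $\ell_\xi(\psi)$ for the loss (3) with $y_j$ replaced by $U_\xi(s_j')$. By a union bound, with probability at least $0.99$ every candidate at every step and round satisfies
$$\ell(\psi^*;x,y)\le\delta,\qquad|\ell(\psi;x,y)-\ell_\xi(\psi)|\le\delta.\tag{6}$$

**Step 2: There are at most $B$ updates.** In the norm of Algorithm 1, the loss is convex and $3\sqrt{2d}$-Lipschitz. At an update, (6) gives $\ell(\psi;x,y)-\ell(\psi^*;x,y)\ge\delta$. The projected step therefore decreases $\|\psi-\psi^*\|^2$ by at least
$$2\cdot\frac{\delta}{18d}\cdot\delta-\Big(\frac{\delta}{18d}\Big)^2\cdot18d=\frac{\delta^2}{18d}.$$
The initial value is at most $2d$. Thus the loop ends in a round with no update.

**Step 3: The final loss is small under the target.** In each round, the set $E=\{\xi:\ell_\xi(\psi)\ge3\delta\}$ is independent of that round's list. By Lemma 3.2 and the choice of $\zeta$, with probability at least $0.99$ every list meets its set $E$ whenever $\Pr_\Pi(\xi_h\in E)\ge\delta$. By (6), a listed member of $E$ forces an update. The final parameter therefore satisfies
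$$\Pr\nolimits_\Pi\big(\ell_{\xi_h}(\psi)\ge3\delta\big)<\delta.\tag{7}$$

**Step 4: From loss to one-step error.** Fix $\xi=(\sigma,x)$, write $U_j=U_\xi(s_j')$, and suppress $x$. Normalizing the positive parts gives
$$\big|\hat P_hU_\xi-\operatorname{avg}(w_j)_+U_j\big|\le\big|\operatorname{avg}(w_j)_+-1\big|,$$
which also holds when they all vanish. Using $(w_j)_+=w_j+(w_j)_-$ on both sides, we obtain
$$\big|(\hat P_h-P_h)U_\xi(x)\big|\le2\ell_\xi(\psi)+\Delta_h(\xi),\tag{8}$$
where $\Delta_h(\xi)=|\operatorname{avg}v_j-1|+|\operatorname{avg}v_jU_j-P_hU_\xi(x)|$.

The function $U_\xi$ is independent of the atoms of step $h$. By (2) and (4), the expectation over the data of $\mathbb E_\Pi\Delta_h(\xi_h)$ is at most $4d/\sqrt R+2C\zeta_0\le\delta/100$. Thus $\sum_h\mathbb E_\Pi\Delta_h(\xi_h)\le H\delta$ with probability at least $0.99$.

**Step 5: Error propagation.** Let $\hat J$ be the value of $\Pi$ under $\hat P$. Replacing one kernel at a time gives
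$$\hat J-J(\Pi)=\sum_{h<H}\mathbb E_\Pi\big[(\hat P_h-P_h)U_{\xi_h}(x_h)\big],$$
where the expectations use the true MDP. Each integrand is at most one in absolute value. By (7) and (8), $|\hat J-J(\Pi)|\le H(\delta+6\delta+\delta)=\varepsilon/2$. The final rollouts estimate $\hat J$ within $\varepsilon/2$ with probability at least $0.99$.

**Step 6: Resources.** There are at most $H(B+1)$ lists. Each candidate needs one trial and $R$ rollouts, and each of these uses at most $H(L+2)$ queries. The total is $\Lambda\,\mathrm{poly}(d,H,1/\varepsilon)$.

The data consist of at most $HR$ batches for the atoms and the transitions for the lists, which is $\mathrm{poly}(D_k,H,C,1/\varepsilon)$ in all. For $k=1$, each design, weight evaluation, and update takes polynomial time. ∎

### B.5 Proof of Theorem 2.4

**Upper bounds in parts 1 and 3.** For part 1, use path search with $k=H$, and note that $D_H,d,H\le N$. For part 3, use stack search.

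**Lower bounds in parts 1 and 3.** Let $t=\min\{d,L\}$ and $\rho=\max\{d,L\}/t$. Let $g$ be the power of two in $(16\rho^{1/5},32\rho^{1/5}]$, and let $m=\lfloor2^{-33}t\rfloor$. Choose $c_0$ so that $m\ge80$. Then
$$\binom{d+L}{d}\le(2e\rho)^t\le g^{5t},\qquad g^5m\le2^{-8}\max\{d,L\}.$$
If $d\ge L$, Theorem 2.5(a) applies with $K=m$. If $d<L$, Theorem 2.5(b) applies. In both cases
$$\mathrm{Cost}(d,H,L)\ge g^{m/8}/16\ge g^{m/16}\ge\binom{d+L}{d}^{c_1}$$
for an absolute $c_1>0$. Part 1 is the case $L=H$.

**Part 2.** In this regime $\log N=(1+o(1))H\log(d/H)$, and $\log d=o(\log N)$.

For the lower bound, apply Theorem 2.5(a) with $K=H-1$ and the largest admissible $g$. Then $\log g=(1/2-o(1))\log(d/H)$, so the cost is at least $N^{1/2-o(1)}$.

For the upper bound, use path search with $k=\lceil\gamma H\rceil$ for a small absolute constant $\gamma>0$. We have $D_k\le(2ed/(\gamma H))^k$. The number of trajectories is $N^{O(\gamma)+o(1)}$, which is at most $N^{1/2}$ for small enough $\gamma$. The number of queries is at most
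$$\Big(\frac{2ed}{\gamma H}\Big)^{H/2}\mathrm{poly}(d)=N^{1/2+o(1)}.$$
∎

### B.6 Proofs for Section 4

**Proof of Proposition 4.1.** Take the words and distributions from Step 4 of Section B.1, and let $\bar p$ be the average of the $p_e$ over $e\in\mathcal W$. A state is now $(h,e,\omega_{h,e}(z))$, where $e$ is a visible word and the $\omega_{h,e}$ are independent uniform injections into $[M]$.

From a state with word $e$, action $1$ draws the next label from $p_e$, and action $0$ draws it from $\bar p$. At $s_1$, both actions use $\bar p$. The next word is fresh and uniform. The label distributions serve as features.

The target plays $1$ and records its states. At step $K+2$ it plays $b$ if $s_2,\dots,s_{K+2}$ all decode and, for each of the $K$ links $(s_i,s_{i+1})$, the label of $s_{i+1}$ lies in the graph of the word of $s_i$. Otherwise it plays a fair bit. Action $1$ at that step earns the only reward, so $J(\Pi)=b$. The state marginals equal those of uniform logging, so $C=2$.

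Let $\eta=(2/g)^{\lfloor K/2\rfloor}$, and suppose $n+q\le1/(16\eta)$. The at most $2n$ logged words are distinct except with probability at most $1/256$. Given such data, the logged labels are independent. Each has law $\bar p$, or law $p_e$ for the word $e$ of its logged predecessor.

Consider a query made of logged states. A link that is not itself a logged transition passes with probability at most $1/g+1/|\mathcal W|\le2/g$. Two consecutive links cannot both be logged transitions, since the middle word would then be logged twice. So the query passes with probability at most $\eta$. Unlogged states and adaptive queries are handled as in Step 3 of Section B.1. ∎

**Proof of Proposition 4.2.** The assumption says that no $\mathrm{poly}(m)$-time algorithm recovers $\theta\in\mathbb F_2^m$ with probability $2/3$ from samples $(v,\langle v,\theta\rangle+e)$, where $v$ is uniform and $e\sim\mathrm{Bernoulli}(1/4)$.

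Let $H=m+4$. There are three probe actions $\gamma\in\{0,\frac12,1\}$. Probe $\gamma$ has feature $(\gamma,1-\gamma,0,0)$, and its next state is such a sample with noise rate $(1-\gamma)/2$. Two answer actions, labeled $0$ and $1$, have the other two unit vectors as features and lead to a fixed state. Answer $1$ at step $H$ earns the only reward. This is a linear MDP.

The behavior policy is uniform on the four actions other than the noiseless probe. Their features are fixed and span $\mathbb R^4$, which gives feature coverage.

The target uses the noiseless probe $m+3$ times and applies Gaussian elimination. It answers $\theta_1$ if the solution is unique, and a fair bit otherwise. Uniqueness fails with probability at most $2^m2^{-(m+3)}=1/8$. So an estimate within $1/4$ determines $\theta_1$.

By Hoeffding's inequality and a union bound over $\theta$, $O(m)$ trajectories identify $\theta$ with probability at least $2/3$, and $\theta$ determines $J(\Pi)$. On the other hand, the data can be generated efficiently from noisy parity samples. A polynomial-time estimator would therefore recover $\theta_1$ with probability $2/3$. Permuting coordinates and taking majorities would then recover $\theta$, contradicting the assumption. ∎
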